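\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\vt}{\mathtt{t}}
\newcommand{\vb}{\mathtt{b}}
\newcommand{\vn}{\mathtt{n}}
\newcommand{\vf}{\mathtt{f}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HB}{\mathcal{HB}}
\newcommand{\lek}{\preceq_k}
\newcommand{\dom}{\mathrm{dom}}

\title{Minimal Models of Four-Valued Deductive Databases:\\ A Dichotomy for Recursive Rule Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
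Laurent and Spyratos assign to a four-valued deductive database the least fixed point of a monotonic operator, and prove that it is a minimal model. Their rule bodies use only $\neg$, $\wedge$, $\vee$, $\otimes$ and $\oplus$. We extend this theorem to bodies with arbitrary truth tables, under one condition on recursion, called \emph{tolerance}: a valid body must remain valid when a recursive argument passes from \emph{unknown} to \emph{inconsistent}.

For finite sets of facts and of function-free, quantifier-free rules, we prove the following. $(i)$~Every tolerant database has a canonical minimal model, computable in polynomial time when the rules are fixed and the universe is finite. This model is the Laurent--Spyratos semantics on their databases, and it encodes the well-founded semantics on translated Datalog$^{neg}$ programs. $(ii)$~Tolerance is the exact condition. If their language is enlarged with any one body that may recur through a non-tolerant argument, then some database has no minimal model invariant under its automorphisms, and finding any minimal model is NP-hard for some fixed rule set. $(iii)$~Stronger conditions characterize the extensions of their language that always have an invariant fixed point minimal in the knowledge ordering, and those for which the original iteration always yields a minimal model.
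\end{abstract}

\section{Introduction}

This paper determines how far the minimal model semantics of four-valued deductive databases can be extended. In the framework of Laurent and Spyratos \cite{LS21}, a fact is true ($\vt$), inconsistent ($\vb$), unknown ($\vn$) or false ($\vf$), as in Belnap's logic \cite{Belnap}. A database consists of stored facts and of rules whose heads may be negative. The central result of \cite{LS21} (Lemma~1 and Proposition~2 there) is that the immediate consequence operator is monotonic and continuous, and that its iteration yields a model that is minimal for set inclusion. The journal version \cite{LS23} also relies on a monotonic operator, and characterizes its semantics by minimality in the knowledge ordering.

The rule bodies of \cite{LS21} use five connectors only. They cannot contain the tests $\bT$, $\bB$, $\bN$ and $\bF$, which ask whether a formula has exactly the value $\vt$, $\vb$, $\vn$ or $\vf$. Admitting further connectors is the first problem listed in the conclusion of \cite{LS21}. The following example shows what can go wrong.

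\medskip\noindent\textbf{Running Example.}
We add two rules to the warehouse of rice bags described in \cite{LS21}. An alert is raised for a bag whose storage status is inconsistent. Moreover, a bag $x$ may have a reference bag $y$, in which case $x$ must be sampled unless it is plainly true that $y$ is sampled:
\[
\rho_1:\ \mathit{Alert}(x)\leftarrow \bB\,\mathit{Store}(x),
\qquad
\rho_2:\ \mathit{Sample}(x)\leftarrow \mathit{Ref}(x,y)\wedge\neg\bT\,\mathit{Sample}(y).
\]
The database records that $\mathit{Store}(505)$ is inconsistent, and that $\mathit{Ref}(101,202)$, $\mathit{Ref}(202,101)$, $\mathit{Ref}(303,404)$ and $\mathit{Ref}(404,505)$ are true.

The iteration of \cite{LS21} concludes at its first step that bags $101$, $202$, $303$ and $404$ are sampled. This model is not minimal, since the conclusion about $303$ can be deleted. The semantics defined below derives instead
\[
\langle \mathit{Alert}(505),\vt\rangle,\quad
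\langle \mathit{Sample}(404),\vt\rangle,\quad
\langle \mathit{Sample}(101),\vb\rangle,\quad
\langle \mathit{Sample}(202),\vb\rangle .
\]
With the stored facts, these pairs form a minimal model, and this model treats the indistinguishable bags $101$ and $202$ alike.

Now replace $\neg\bT$ in $\rho_2$ by the connector $\circ$ of \cite{LS21}, which means `unknown or false'. The two connectors differ only at $\vb$. Yet every minimal model of the new database makes an arbitrary distinction between $101$ and $202$, as Example~\ref{ex:run} verifies.\hfill$\Box$

\medskip
This one difference turns out to decide the general question. Call an argument place of a body \emph{tolerant} if changing that argument from $\vn$ to $\vb$ never destroys the validity of the body. Our results, for finite databases with function-free and quantifier-free rules, are the following.
\begin{enumerate}
\item We define a model $M_\Delta$ of every database $\Delta$, whatever connectors it uses. It is invariant under the automorphisms of $\Delta$, and it has polynomial data complexity over finite universes. It is a minimal model whenever the recursive places are tolerant; the other places are unrestricted (Theorem~\ref{th:min}).
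\item On the databases of \cite{LS21}, $M_\Delta$ is the semantics defined there. On Datalog$^{neg}$ programs, suitably translated, it is the well-founded semantics (Propositions~\ref{prop:strat} and~\ref{prop:wfs}).
\item No further kind of recursion can be added. Consider any extension of the language of \cite{LS21} given by a set of bodies, each with a set of places where recursion is permitted. If one of these places is not tolerant, then invariant minimal models need not exist, and finding any minimal model is NP-hard in data complexity (Theorem~\ref{th:dich}).
\item For fixed points that are minimal in the knowledge ordering, the same dichotomy holds with a monotonicity condition in place of tolerance. The same $M_\Delta$ provides its positive side. We also characterize the extensions for which the original iteration suffices (Proposition~\ref{prop:old}).
\end{enumerate}

Section~\ref{sec:logic} recalls the logic and introduces tolerance. Section~\ref{sec:db} defines the databases and their semantics and proves minimality. Section~\ref{sec:limits} proves the converse results. Earlier work, including the sources of our techniques, is discussed in Section~\ref{sec:rel}, and Section~\ref{sec:concl} concludes.

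\section{Background: Four-Valued Logic}\label{sec:logic}

\subsection{Truth Values and Connectors}

We write the elements of $\V=\{\vt,\vb,\vn,\vf\}$ as pairs of bits recording evidence for and against:
\[
\vn=(0,0),\qquad \vt=(1,0),\qquad \vf=(0,1),\qquad \vb=(1,1).
\]
The \emph{knowledge ordering} $\lek$ is the componentwise order. Negation $\neg$ exchanges the two bits. The connectors $\wedge$, $\vee$, $\otimes$ and $\oplus$ act on the two components as $(\min,\max)$, $(\max,\min)$, $(\min,\min)$ and $(\max,\max)$, respectively. These five \emph{basic} connectors are monotonic for $\lek$, and $\otimes$ and $\oplus$ are its meet and join. An empty join is $\vn$.

The values $\vt$ and $\vb$ are \emph{designated}, and a formula is \emph{valid} under a valuation if its value is designated. Thus $\phi\wedge\psi$ and $\phi\otimes\psi$ are valid exactly when both arguments are, and $\phi\vee\psi$ and $\phi\oplus\psi$ exactly when at least one is.

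The tests $\bT,\bB,\bN,\bF$ of \cite{Tsoukias} return $\vt$ on the arguments $\vt,\vb,\vn,\vf$, respectively, and $\vf$ on all other arguments. We put $\circ\phi=\bN\phi\vee\bF\phi$. Every function $\beta:\V^r\to\V$ is the truth table of a formula over a suitable finite set of connectors \cite{AA98,LS21}. We therefore work directly with truth functions.

\subsection{About Tolerance}

For $\beta:\V^r\to\V$, let $\bar\beta(u)$ be $\beta(u)$ if this value is designated, and $\vn$ otherwise. The values of $\bar\beta$ lie in the chain $\vn\prec_k\vt\prec_k\vb$. We write $u[i:=v]$ for the tuple $u$ with its $i$th entry replaced by $v$.

\begin{definition}\label{def:places}
A place $i\in\{1,\dots,r\}$ of $\beta$ is
\begin{itemize}
\item \emph{monotone} if $\bar\beta(u)\lek\bar\beta(u[i:=v])$ whenever $u_i\lek v$;
\item \emph{persistent} if $\beta(u[i:=v])$ is designated whenever $\beta(u)$ is designated and $u_i\lek v$;
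\item \emph{tolerant} if $\beta(u[i:=\vb])$ is designated whenever $\beta(u)$ is designated and $u_i=\vn$.
\end{itemize}
\end{definition}

Each property implies the next. When several places have one of these properties, it applies to simultaneous changes at those places, as we can change one entry at a time.

The map that sends $\vf$ to $\vn$ and fixes the other values is monotonic. Hence all places of a formula built from basic connectors are monotone. The tests behave as follows.
\begin{center}
\begin{tabular}{l|l}
$\bB$, $\neg\bN$ & monotone\\
$\bT$, $\bF$, $\neg\bT$, $\neg\bF$ & tolerant, but not persistent\\
$\bN$, $\neg\bB$, $\circ$ & not tolerant
\end{tabular}
\end{center}
The connector that exchanges $\vt$ with $\vb$ and $\vn$ with $\vf$ is persistent but not monotone. Up to validity, tolerance has a simple syntactic description.

\begin{proposition}\label{prop:nf}
Let $\beta:\V^r\to\V$ and $J\subseteq\{1,\dots,r\}$. All places in $J$ are tolerant if and only if $\beta(x_1,\dots,x_r)$ is valid under the same valuations as some disjunction of conjunctions of the formulas
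\[
\bT x_i,\ \bF x_i,\ \bB x_i,\ \neg\bT x_i,\ \neg\bF x_i\quad(1\le i\le r),
\qquad \bN x_i\quad(i\notin J).
\]
\end{proposition}

\begin{proof}
Each listed formula remains valid when a variable $x_i$ with $i\in J$ passes from $\vn$ to $\vb$. Conjunction and disjunction preserve this property.

Conversely, suppose that the places in $J$ are tolerant. For each $u$ with $\beta(u)$ designated, form the conjunction of the $r$ tests stating that $x_i$ has value $u_i$. For $i\in J$, replace $\bN x_i$ by $\neg\bT x_i\wedge\neg\bF x_i$. The result is valid exactly at the tuples obtained from $u$ by changing zero or more entries $\vn$ with index in $J$ to $\vb$. By tolerance, $\beta$ is designated at all these tuples. The disjunction over all such $u$, read as $\vf$ if it is empty, is the required formula.
\end{proof}

\section{Arbitrary Connectors and Databases}\label{sec:db}

\subsection{Database Syntax}

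A database comes with a nonempty, possibly infinite universe $\U$ of constants and with finitely many predicates, possibly of arity $0$. There are no function symbols. The set of ground atoms, or \emph{facts}, is $\HB$.

A \emph{v-set} is a map $S:\HB\to\V$. As in \cite{LS21}, it is identified with the set of pairs $\langle\varphi,S(\varphi)\rangle$ such that $S(\varphi)\neq\vn$. The facts occurring in these pairs form $\dom(S)$. Thus $S\subseteq S'$ means that $S'$ agrees with $S$ on $\dom(S)$. This implies $S\lek S'$, where $\lek$ is taken pointwise.

\begin{definition}
A \emph{rule} has the form $h\leftarrow\beta(A_1,\dots,A_r)$, where $\beta:\V^r\to\V$, the $A_i$ are atoms, and $h$ is a positive or negative literal whose variables occur in the body. The rule is \emph{basic} if $\beta$ is given by a formula in the basic connectors. A \emph{database} is a pair $\Delta=(E,R)$ of a finite v-set $E$ and a finite set $R$ of rules. It is basic if all its rules are.
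\end{definition}

The basic databases are those of \cite{LS21}. To describe larger languages, let \emph{depends on} be the least reflexive and transitive relation on predicates in which the head predicate of each rule depends on every predicate of its body. Place $i$ of a rule is \emph{recursive} if the predicate of $A_i$ depends on the head predicate.

The \emph{level} of a predicate, and of its atoms, is the number of predicates on which it depends. An atom at a recursive place has the same level as the head. An atom at any other place has a strictly smaller level.

\begin{definition}
A database is \emph{tolerant} if every recursive place of every rule is tolerant. It is \emph{stratified} if every recursive place of every rule is monotone.
\end{definition}

Basic databases are stratified, and stratified databases are tolerant. The running example is tolerant but not stratified.

\begin{definition}
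A \emph{format} is a pair $(\beta,J)$ with $\beta:\V^r\to\V$ and $J\subseteq\{1,\dots,r\}$. Let $\F$ be a set of formats. We call $R$ an \emph{$\F$-rule set}, and $(E,R)$ an \emph{$\F$-database}, if each rule of $R$ either is basic or has a body $\beta(A_1,\dots,A_r)$ whose recursive places all lie in $J$, for some $(\beta,J)\in\F$.
\end{definition}

A format describes a whole body, because tolerance is not preserved by composition: compare $\bB$ with $\neg\bB$. Taking $J=\{1,\dots,r\}$ admits the body $\beta$ without restriction.

An \emph{automorphism} of $\Delta$ is a permutation of $\U$ that fixes the constants of $R$ and maps $E$ onto itself. A v-set is \emph{invariant} if every automorphism maps it onto itself. A semantics that commutes with renaming of constants, as database queries are required to do \cite{CH80}, can only return invariant v-sets. Invariance also ensures that our iterations terminate.

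\begin{lemma}\label{lem:finite}
A $\lek$-increasing sequence of invariant v-sets has finitely many strict steps. If $\U$ is finite, it has at most $2|\HB|$ of them.
\end{lemma}

\begin{proof}
The permutations fixing every constant of $E$ and $R$ are automorphisms. Under this group, the orbit of a fact is determined by its predicate, its occurrences of those constants, and the equalities among its other arguments. So there are finitely many orbits. An invariant v-set is constant on each orbit, and the value on an orbit can increase at most twice.
\end{proof}

\subsection{Database Semantics}

We keep the notion of model and the operator of \cite[Definitions 3 and 4]{LS21}. For a ground rule $\rho$, let $\varphi_\rho$ be the fact occurring in its head. Stored facts take priority over rules: $\mathit{inst}(E,R)$ is the set of ground instances $\rho$ of rules of $R$ with $\varphi_\rho\notin\dom(E)$. In what follows, $\rho$ ranges over this set.

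If $\rho$ has body $\beta(A_1,\dots,A_r)$, its \emph{contribution} in a v-set $S$ is
\[
c_\rho(S)=
\begin{cases}
\bar\beta(S(A_1),\dots,S(A_r))&\text{if the head is }\varphi_\rho,\\
\neg\bar\beta(S(A_1),\dots,S(A_r))&\text{if the head is }\neg\varphi_\rho.
\end{cases}
\]
Thus $c_\rho(S)\ne\vn$ exactly when the body is valid in $S$. The immediate consequence operator is
\[
\Sigma_\Delta(S)(\varphi)=S(\varphi)\oplus\bigoplus_{\rho:\,\varphi_\rho=\varphi}c_\rho(S).
\]

\begin{definition}
A \emph{model} of $\Delta$ is a v-set $M\supseteq E$ in which every $\rho$ with a valid body has a valid head. It is \emph{minimal} if no proper subset of it is a model.

A \emph{fixed point} of $\Delta$ is a v-set $M\supseteq E$ with $\Sigma_\Delta(M)=M$, that is, with $c_\rho(M)\lek M(\varphi_\rho)$ for all $\rho$. It is \emph{$k$-minimal} if no other fixed point lies below it for $\lek$.
\end{definition}

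Every fixed point is a model. Since the fact in a valid head is not unknown, we also have:
\begin{equation}\label{eq:keep}
\text{if $M'\subseteq M$, $M'$ is a model and the body of $\rho$ is valid in $M'$, then $M'(\varphi_\rho)=M(\varphi_\rho)$.}
\end{equation}

Let $\Sigma^0=E$ and $\Sigma^{j+1}=\Sigma_\Delta(\Sigma^j)$. By Lemma~\ref{lem:finite}, this sequence reaches a fixed point $\Sigma^*_\Delta$. For basic databases, $\Sigma^*_\Delta$ is the semantics of \cite{LS21}. We first find out how far this iteration can be used unchanged.

\begin{proposition}\label{prop:old}
Let $\F$ be a set of formats. Then $\Sigma^*_\Delta$ is a minimal model for every $\F$-database $\Delta$ if and only if, for every $(\beta,J)\in\F$, all places of $\beta$ are persistent.
\end{proposition}

\begin{proof}
The `if' part adapts the argument of \cite[Proposition 2]{LS21}. Let $M'\subseteq\Sigma^*_\Delta$ be a model. We show by induction that $\Sigma^j\lek M'$, which is clear for $j=0$. If $\Sigma^{j+1}(\varphi)\ne\Sigma^j(\varphi)$, some $\rho$ with $\varphi_\rho=\varphi$ has a body valid in $\Sigma^j$. By persistence this body is valid in $M'$. Then \eqref{eq:keep} gives $M'(\varphi)=\Sigma^*_\Delta(\varphi)\succeq_k\Sigma^{j+1}(\varphi)$, which completes the induction. Hence $M'=\Sigma^*_\Delta$.

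For the converse, take $u\lek u'$ with $\beta(u)$ designated and $\beta(u')$ not designated. Use predicates of arity $0$ and let $E=\{\langle K,\vt\rangle\}$. Take the rules $G\leftarrow K$ and $Q\leftarrow\beta(P_1,\dots,P_r)$ and, for each $i$, the rules
\[
\begin{array}{ll}
P_i\leftarrow K\ \text{ if }\vt\lek u_i,\qquad&\neg P_i\leftarrow K\ \text{ if }\vf\lek u_i,\\
P_i\leftarrow G\ \text{ if }\vt\lek u'_i,&\neg P_i\leftarrow G\ \text{ if }\vf\lek u'_i.
\end{array}
\]
No place is recursive, so this is an $\F$-database. The tuple $(P_1,\dots,P_r)$ has value $u$ in $\Sigma^1$, and value $u'$ from $\Sigma^2$ on. Hence $Q\in\dom(\Sigma^*_\Delta)$, and deleting the pair for $Q$ leaves a model.
\end{proof}

To go beyond persistence, a rule should be applied only when later changes cannot withdraw its contribution. For a v-set $L$ and a set $X$ of facts, define the interval
\[
[L,X]=\{S\mid L\lek S,\text{ and }S(\varphi)=L(\varphi)\text{ for all }\varphi\notin X\}.
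\]
We say that $X$ \emph{confines} $L$ if
\begin{equation}\label{eq:confine}
c_\rho(S)\lek L(\varphi_\rho)\quad\text{for all $S\in[L,X]$ and all $\rho$ with $\varphi_\rho\notin X$.}
\end{equation}
In words, however the facts in $X$ increase, the rules produce nothing new outside $X$.

The set $\HB\setminus\dom(E)$ confines every $L$. The intersection $X$ of all confining sets is again confining. Indeed, a fact outside $X$ lies outside some confining set $Y$, and $[L,X]\subseteq[L,Y]$. So there is a least confining set, denoted by $O(L)$, and it is disjoint from $\dom(E)$.

\begin{definition}\label{def:sem}
The \emph{semantics} $M_\Delta$ of a database $\Delta=(E,R)$ is computed in two phases.
\begin{enumerate}
\item Let $L_0=E$. Given $L_j$, put $X_j=O(L_j)$, $I_j=[L_j,X_j]$ and
\begin{equation}\label{eq:step}
L_{j+1}(\varphi)=L_j(\varphi)\oplus\bigoplus_{\rho:\,\varphi_\rho=\varphi}\ \bigotimes_{S\in I_j}c_\rho(S).
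\end{equation}
Let $L^*$ be the final value of this sequence and $X^*=O(L^*)$. The facts of $X^*$ are called \emph{open}.
\item Obtain $M^0$ from $L^*$ by giving the value $\vb$ to every open fact in $\dom(L^*)$. A \emph{round at level $\ell$} gives the value $\vb$, simultaneously, to every unknown open fact of level $\ell$ that equals $\varphi_\rho$ for some $\rho$ whose body is valid in the current v-set. Starting from $M^0$, perform rounds at level $1$ until nothing changes, then at level $2$, and so on up to the greatest level. The result is $M_\Delta$.
\end{enumerate}
\end{definition}

Both phases produce increasing sequences, and every step commutes with automorphisms. By Lemma~\ref{lem:finite} the computation has finitely many steps, and $M_\Delta$ is invariant.

\begin{lemma}\label{lem:nested}
For every $j$, we have $I_{j+1}\subseteq I_j$ and $M_\Delta\in I_j$. Moreover, every $S$ with $L_j\lek S\lek M_\Delta$ belongs to $I_j$.
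\end{lemma}

\begin{proof}
By \eqref{eq:confine}, step \eqref{eq:step} changes no fact outside $X_j$. Hence $[L_{j+1},X_j]\subseteq I_j$, and so $X_j$ confines $L_{j+1}$. It follows that $X_{j+1}\subseteq X_j$ and $I_{j+1}\subseteq I_j$. The second phase only increases open facts, so $M_\Delta\in[L^*,X^*]\subseteq I_j$. In particular $L_j$ and $M_\Delta$ agree outside $X_j$, which gives the last claim.
\end{proof}

\begin{example}\label{ex:run}
In the running example, $X_0$ consists of $\mathit{Alert}(505)$ and the $\mathit{Sample}$ facts for $101$, $202$, $303$ and $404$. The facts $\mathit{Store}(505)$ and $\mathit{Sample}(505)$, and all $\mathit{Ref}$ facts, are constant on $I_0$. So $L_1$ makes $\mathit{Alert}(505)$ and $\mathit{Sample}(404)$ true. Next, $X_1=\{\mathit{Sample}(101),\mathit{Sample}(202)\}$ and $L_2=L_1$. The second phase gives $\vb$ to both open facts.

The value $\vb$ is unavoidable here. A minimal model has no $\mathit{Ref}$ pairs beyond those of $E$, since these could be deleted. If it is invariant, it gives one value $v$ to $\mathit{Sample}(101)$ and $\mathit{Sample}(202)$, and $\rho_2$ forces $v$ to be designated. If $v=\vt$, the pair for $\mathit{Sample}(202)$ can be deleted. So $v=\vb$. With $\circ$ in place of $\neg\bT$, the value $v$ must still be designated, but the deletion is possible for $v=\vb$ as well. No invariant minimal model then exists.\hfill$\Box$
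\end{example}

\begin{proposition}\label{prop:model}
Let $\Delta=(E,R)$ be any database.
\begin{enumerate}
\item $M_\Delta$ is an invariant fixed point of $\Delta$, and hence a model.
\item Open facts have value $\vn$ or $\vb$ in $M_\Delta$. Every other fact $\varphi\notin\dom(E)$ has exactly the value that its rules contribute: $M_\Delta(\varphi)=\bigoplus_{\rho:\,\varphi_\rho=\varphi}c_\rho(M_\Delta)$.
\item For fixed $R$ and finite $\U$, $M_\Delta$ is computable in time polynomial in the size of $\U$ and $E$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. We have $E\subseteq M_\Delta$ because $M_\Delta\in I_0$ and $X_0$ is disjoint from $\dom(E)$. If $\varphi_\rho$ is not open, then \eqref{eq:confine} gives $c_\rho(M_\Delta)\lek L^*(\varphi_\rho)=M_\Delta(\varphi_\rho)$. Suppose that $\varphi_\rho$ is open, of level $\ell$, and that $c_\rho(M_\Delta)\ne\vn$. The facts in the body have level at most $\ell$, so the body was already valid when the rounds at level $\ell$ ended. Hence $\varphi_\rho$ was not unknown at that moment. Throughout the second phase, open facts have value $\vn$ or $\vb$. So $M_\Delta(\varphi_\rho)=\vb\succeq_k c_\rho(M_\Delta)$.

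2. The first claim has just been noted. For $\varphi\notin X^*\cup\dom(E)$, the value $M_\Delta(\varphi)=L^*(\varphi)$ is a join of terms $\bigotimes_{S\in I_j}c_\rho(S)$ with $\varphi_\rho=\varphi$. By Lemma~\ref{lem:nested}, each term is at most $c_\rho(M_\Delta)$. The opposite inequality is item~1.

3. Predicates not occurring in $R$ can be ignored. There are then polynomially many facts and ground rules. Membership in $[L,X]$ constrains each fact separately, so for a body with $r$ places the set $\{c_\rho(S)\mid S\in[L,X]\}$ is found with at most $4^r$ evaluations. To compute $O(L)$, start from $X=\emptyset$ and add $\varphi_\rho$ as long as some $\rho$ violates \eqref{eq:confine}. The set $X$ stays inside $O(L)$, because $X\subseteq O(L)$ implies $[L,X]\subseteq[L,O(L)]$. So it ends equal to $O(L)$. Each step of either phase thus takes polynomial time, and Lemma~\ref{lem:finite} bounds the number of steps.
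\end{proof}

\subsection{Minimality}

\begin{theorem}\label{th:min}
If $\Delta$ is tolerant, then $M_\Delta$ is a minimal model of $\Delta$.
\end{theorem}

\begin{proof}
Let $M'\subseteq M_\Delta$ be a model. We show that $M'$ retains the conclusions of each phase.

\emph{First phase.} We prove by induction that $L_j\lek M'$. This holds for $j=0$ since $E\subseteq M'$. Assume it for $j$. Then $L_j\lek M'\lek M_\Delta$, so $M'\in I_j$ by Lemma~\ref{lem:nested}. If $L_{j+1}(\varphi)\ne L_j(\varphi)$, there is a rule $\rho$ with $\varphi_\rho=\varphi$ and $\bigotimes_{S\in I_j}c_\rho(S)\ne\vn$. In particular $c_\rho(M')\ne\vn$, so the body of $\rho$ is valid in $M'$. By \eqref{eq:keep},
\[
M'(\varphi)=M_\Delta(\varphi)\succeq_k L_{j+1}(\varphi).
\]
Hence $L_{j+1}\lek M'$. We conclude that $\dom(L^*)\subseteq\dom(M')$.

\emph{Second phase.} Let $M^0\subseteq M^1\subseteq\dots\subseteq M^s=M_\Delta$ be the v-sets produced by the successive rounds. We prove by induction that $M^j\subseteq M'$. Both $M^0$ and $M'$ are subsets of $M_\Delta$, and $\dom(M^0)=\dom(L^*)\subseteq\dom(M')$. So $M^0\subseteq M'$.

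Assume $M^j\subseteq M'$, and let the next round, at level $\ell$, give the value $\vb$ to $\varphi_\rho$ because the body of $\rho$ is valid in $M^j$. The v-sets $M^j$ and $M_\Delta$ agree below level $\ell$, and wherever they differ their values are $\vn$ and $\vb$, respectively. As $M^j\subseteq M'\subseteq M_\Delta$, the same is true of $M^j$ and $M'$. So the arguments of the body can change between $M^j$ and $M'$ only at recursive places, and only from $\vn$ to $\vb$. By tolerance, the body is valid in $M'$, and \eqref{eq:keep} gives $M'(\varphi_\rho)=\vb$. Hence $M^{j+1}\subseteq M'$.

For $j=s$ we obtain $M'=M_\Delta$.
\end{proof}

The next proposition shows that Theorem~\ref{th:min} contains the minimality theorem of \cite{LS21}. It also treats the knowledge ordering.

\begin{proposition}\label{prop:strat}
If $\Delta$ is stratified, then no fact is open and $M_\Delta$ is a $k$-minimal fixed point. If all places of all rules are monotone, in particular if $\Delta$ is basic, then $L_j=\Sigma^j$ for all $j$ and $M_\Delta=\Sigma^*_\Delta$.
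\end{proposition}

\begin{proof}
Suppose that $X^*\ne\emptyset$. Let $\ell$ be the least level of an open fact, and let $Y$ be $X^*$ without its facts of level $\ell$. We show that $Y$ confines $L^*$, contradicting the definition of $X^*$.

Let $\varphi_\rho$ have level $\ell$. Every $S\in[L^*,X^*]$ lies above $L^*$ and agrees with it below level $\ell$. As the recursive places are monotone, $c_\rho(L^*)\lek c_\rho(S)$. So the meet in \eqref{eq:step} over $[L^*,X^*]$ equals $c_\rho(L^*)$. Since the first phase has stopped, $c_\rho(L^*)\lek L^*(\varphi_\rho)$. Every $S\in[L^*,Y]$ agrees with $L^*$ on all levels up to and including $\ell$, so $c_\rho(S)=c_\rho(L^*)\lek L^*(\varphi_\rho)$. If $\varphi_\rho\notin Y$ has another level, then $\varphi_\rho\notin X^*$, and \eqref{eq:confine} follows from $[L^*,Y]\subseteq[L^*,X^*]$. This gives the contradiction. Hence $X^*=\emptyset$ and $M_\Delta=L^*$.

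Now let $M'\lek M_\Delta$ be a fixed point. We have $L_0\lek M'$. If $L_j\lek M'$, then $M'\in I_j$ by Lemma~\ref{lem:nested}, so
\[
\bigotimes_{S\in I_j}c_\rho(S)\lek c_\rho(M')\lek M'(\varphi_\rho)\quad\text{for all }\rho,
\]
and $L_{j+1}\lek M'$. Thus $M_\Delta=L^*\lek M'$, which proves $k$-minimality.

Finally, if all places are monotone, the meet in \eqref{eq:step} is $c_\rho(L_j)$. So $L_{j+1}=\Sigma_\Delta(L_j)$.
\end{proof}

\subsection{Well-Founded Semantics as a Special Case}

Tolerant databases can express unrestricted recursion through default negation. Consider a Datalog$^{neg}$ program with a finite set $E_0$ of facts and finitely many rules
\[
h\leftarrow a_1,\dots,a_m,\ \mathit{not}\ d_1,\dots,\mathit{not}\ d_s,
\]
whose bodies are nonempty and contain the variables of their heads. For a set $Y$ of facts, the \emph{$Y$-rules} are the rules $h\leftarrow a_1,\dots,a_m$ obtained from ground instances with no $d_i$ in $Y$. Let $\Gamma(Y)$ be the least superset of $E_0$ closed under the $Y$-rules. The map $\Gamma$ reverses inclusion. If $W$ is the least fixed point of $\Gamma^2$, then $W\subseteq\Gamma(W)$. The well-founded semantics makes the facts of $W$ true, those of $\Gamma(W)\setminus W$ undefined, and all others false \cite{VG93,VRS91}.

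We translate the program into a database $\Delta$ by storing the facts of $E_0$ with value $\vt$ and replacing each rule by
\[
h\leftarrow\neg\bN a_1\wedge\dots\wedge\neg\bN a_m\wedge\neg\bT d_1\wedge\dots\wedge\neg\bT d_s .
\]
All places of these bodies are tolerant.

\begin{proposition}\label{prop:wfs}
In $M_\Delta$, a fact has value $\vt$, $\vb$ or $\vn$ according as it is true, undefined or false in the well-founded semantics of the program.
\end{proposition}

\begin{proof}
All contributions are $\vt$ or $\vn$. So $L_j$ has value $\vt$ on a set $W_j\supseteq E_0$ and $\vn$ elsewhere. Removing $W_j$ from a set that confines $L_j$ leaves a confining set, so $X_j\cap W_j=\emptyset$. Ground rules with a head in $E_0$ do not affect closure of supersets of $E_0$, so their absence from $\mathit{inst}(E,R)$ is harmless.

Let $Y$ be disjoint from $W_j$. A body is valid in some member of $[L_j,Y]$ exactly when its atoms $a_i$ lie in $W_j\cup Y$ and its atoms $d_i$ lie outside $W_j$. For the `if' direction, give the value $\vb$ to all of $Y$. Hence $W_j\cup X_j$ is the least superset of $W_j$ closed under the $W_j$-rules. Likewise, a body is valid in all members of $I_j$ exactly when its atoms $a_i$ lie in $W_j$ and its atoms $d_i$ lie outside $W_j\cup X_j$. Hence $W_{j+1}$ is obtained from $W_j$ by applying the $(W_j\cup X_j)$-rules once.

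We claim that $W_j\subseteq W$ for all $j$. This is clear for $j=0$. If it holds for $j$, then
\[
W_j\subseteq W\subseteq\Gamma(W)\subseteq\Gamma(W_j),
\]
and therefore $W_j\cup X_j=\Gamma(W_j)$. Every $\Gamma(W_j)$-rule is a $\Gamma(W)$-rule, and $W=\Gamma^2(W)$ is closed under the latter. So $W_{j+1}\subseteq W$.

At the last stage $j$, the set $W_j$ is closed under the $\Gamma(W_j)$-rules. So $\Gamma^2(W_j)\subseteq W_j$, which implies $W\subseteq W_j$. Thus $\dom(L^*)=W$ and $X^*=\Gamma(W)\setminus W$.

It follows that $M_\Delta$ has value $\vt$ exactly on $W$, and that $\dom(M_\Delta)\subseteq\Gamma(W)$. As $M_\Delta$ is a model, its domain is closed under the $W$-rules and so equals $\Gamma(W)$. All open facts therefore have value $\vb$.
\end{proof}

\section{Limits of Minimal Model Semantics}\label{sec:limits}

The lower bounds use the following problem. Given a finite set $\U$ and a set $\mathcal T\subseteq\U^3$, a \emph{splitting} is a set $Y\subseteq\U$ such that every triple of $\mathcal T$ has an entry in $Y$ and an entry outside $Y$. Deciding whether a splitting exists is NP-complete: this is \textsc{Set Splitting} for sets of size at most three \cite[Problem SP4]{GJ79}. We encode an instance by the v-set $E_{\mathcal T}$ that gives the value $\vt$ to $D(a)$ for every $a\in\U$ and to $C(\tau)$ for every $\tau\in\mathcal T$. Our reductions use the saturation technique of disjunctive logic programming \cite{EG95}.

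\subsection{The Dichotomy}

\begin{lemma}\label{lem:hard}
Let $(\beta,J)$ be a format and $i\in J$. Consider either of the following cases.
\begin{itemize}
\item[(I)] Place $i$ is not tolerant, and `solution' means minimal model.
\item[(II)] Place $i$ is not monotone, and `solution' means $k$-minimal fixed point.
\end{itemize}
There is a $\{(\beta,J)\}$-rule set $R$, with only one non-basic rule, that has two properties. First, some database $(E,R)$ over a two-element universe has no invariant solution. Second, given a finite $\U$ and $E$, it is NP-hard to compute a solution of $(E,R)$.
\end{lemma}

\begin{proof}
The values of $\bar\beta$ form a chain. So in both cases there are a tuple $u$ and a value $p'$ such that, with $p=u_i$ and $q=\bar\beta(u[i:=p'])$,
\[
p\prec_k p'\qquad\text{and}\qquad q\prec_k\bar\beta(u).
\]
In case (I) we choose them with $p=\vn$, $p'=\vb$ and $q=\vn$. In both cases $p\ne\vb$ and $q\ne\vb$.

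For an atom $A$, put
\[
H_{\vn}(A)=A\vee\neg A,\qquad H_{\vt}(A)=\neg A,\qquad H_{\vf}(A)=A.
\]
For $v\ne\vb$, the formula $H_v(A)$ is valid in $S$ exactly when $S(A)\not\lek v$.

Besides $C$ and $D$, we use unary predicates $P$ and $Q$, and predicates $Z$ and $K_v$ ($v\in\V$) of arity $0$. The rules of $R$ are:
\[
\begin{array}{ll}
\sigma_1:& Q(x)\leftarrow\beta(K_{u_1},\dots,K_{u_{i-1}},P(x),K_{u_{i+1}},\dots,K_{u_r});\\[2pt]
\sigma_2:& P(x)\leftarrow D(x)\ \text{ if }p=\vt,\qquad \neg P(x)\leftarrow D(x)\ \text{ if }p=\vf,\qquad\text{no rule if }p=\vn;\\[2pt]
\sigma_3:& Z\leftarrow C(x,y,z)\wedge H_p(P(x))\wedge H_p(P(y))\wedge H_p(P(z));\\[2pt]
\sigma_4:& Z\leftarrow C(x,y,z)\wedge H_q(Q(x))\wedge H_q(Q(y))\wedge H_q(Q(z));\\[2pt]
\sigma_5:& Z\leftarrow H_{\vn}(K_{\vn});\\[2pt]
\sigma_6:& \neg Z\leftarrow Z;\\[2pt]
\sigma_7:& \lambda\leftarrow Z\wedge D(x),\ \text{ for each }\lambda\in\{P(x),\neg P(x),Q(x),\neg Q(x)\}.
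\end{array}
\]
All rules but $\sigma_1$ are basic. No $K_v$ occurs in a head, so $i$ is the only recursive place of $\sigma_1$. Hence $R$ is a $\{(\beta,J)\}$-rule set. Rule $\sigma_5$ is needed because the value $\vn$ cannot be stored.

Given $(\U,\mathcal T)$, let $E=E_{\mathcal T}\cup\{\langle K_v,v\rangle\mid v\ne\vn\}$. No head predicate occurs in $E$, so all ground instances belong to $\mathit{inst}(E,R)$. Let $S_\top$ extend $E$ by giving $\vb$ to $Z$ and to all facts $P(a)$ and $Q(a)$. This is a fixed point. As $\HB$ is finite, solutions exist. We make three observations.

\smallskip
(a) \emph{Every model in which $Z$ is valid contains $S_\top$.} This follows from $\sigma_6$ and $\sigma_7$.

\smallskip
(b) \emph{If a splitting $Y$ exists, then there is a fixed point $S_Y\prec_k S_\top$, and in case (I) moreover $S_Y\subsetneq S_\top$.}
Let $S_Y$ extend $E$ by
\[
\bigl(S_Y(P(a)),S_Y(Q(a))\bigr)=
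\begin{cases}(p',q)&\text{if }a\in Y,\\ (p,\vb)&\text{if }a\notin Y,\end{cases}
\]
all remaining facts being unknown. For $a\in Y$, rule $\sigma_1$ contributes $q$ to $Q(a)$. For $a\notin Y$, its head has value $\vb$. Rule $\sigma_2$, if present, contributes $p\lek S_Y(P(a))$. The formula $H_p(P(a))$ is valid exactly for $a\in Y$, and $H_q(Q(a))$ exactly for $a\notin Y$. Since $Y$ is a splitting, no instance of $\sigma_3$ or $\sigma_4$ has a valid body. Neither has any instance of $\sigma_5$, $\sigma_6$ or $\sigma_7$, because $K_{\vn}$ and $Z$ are unknown. So $S_Y$ is a fixed point, and $S_Y\prec_k S_\top$. In case (I) the displayed pairs are $(\vb,\vn)$ and $(\vn,\vb)$, so $S_Y\subsetneq S_\top$.

\smallskip
(c) \emph{If $M$ is a solution in which $Z$ is not valid, then $Y=\{a\mid M(P(a))\not\lek p\}$ is a splitting.}
By $\sigma_5$ we have $M(K_{\vn})=\vn$, so $M(K_v)=v$ for all $v$. Let $a\notin Y$. Then $M(P(a))\lek p$, and equality holds, trivially if $p=\vn$ and by $\sigma_2$ otherwise. So the body of $\sigma_1$ at $a$ has the designated value $\beta(u)$. In case (I), $Q(a)$ is therefore valid, while $q=\vn$. In case (II), $M(Q(a))\succeq_k\bar\beta(u)\succ_k q$. In both cases $H_q(Q(a))$ is valid. Now $\sigma_3$ excludes a triple of $\mathcal T$ with all entries in $Y$, and $\sigma_4$ excludes one with no entry in $Y$.

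\smallskip
Let $M$ be any solution. If a splitting exists, then $Z$ is not valid in $M$, since otherwise (a) and (b) would contradict minimality. If no splitting exists, then $Z$ is valid in $M$ by (c). So the value of $Z$ in any one solution decides the splitting problem, which proves NP-hardness.

Finally, take $\U=\{1,2\}$ and $\mathcal T=\{(1,2,2),(2,1,1)\}$. The exchange of $1$ and $2$ is an automorphism, and the splittings are $\{1\}$ and $\{2\}$. In every solution $M$, the fact $Z$ is not valid, so (c) gives $M(P(1))\ne M(P(2))$. Hence $M$ is not invariant.
\end{proof}

\begin{theorem}\label{th:dich}
For every set $\F$ of formats, the following are equivalent.
\begin{enumerate}
\item For every $(\beta,J)\in\F$, all places in $J$ are tolerant.
\item For every $\F$-database $\Delta$, the v-set $M_\Delta$ is a minimal model.
\item Every $\F$-database has an invariant minimal model.
\end{enumerate}
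If these conditions hold, then for every fixed $\F$-rule set a minimal model can be computed in polynomial time over finite universes. If they fail, this task is NP-hard for some fixed $\F$-rule set.

All these statements remain true when `tolerant' is replaced by `monotone' and `minimal model' by `$k$-minimal fixed point'.
\end{theorem}

\begin{proof}
Under condition 1 every $\F$-database is tolerant, so Theorem~\ref{th:min} gives condition 2. By Proposition~\ref{prop:model}, condition 2 implies condition 3 and the polynomial bound. If condition 1 fails, case (I) of Lemma~\ref{lem:hard} refutes condition 3 and gives NP-hardness. For the second version, condition 1 makes every $\F$-database stratified, and we use Proposition~\ref{prop:strat} and case (II) instead.
\end{proof}

The equivalence of the three conditions needs no complexity assumption. If $\mathrm{P}\ne\mathrm{NP}$, the theorem also shows that giving up invariance makes no further language of this kind tractable.

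\subsection{Testing Minimality}

The polynomial bound of Theorem~\ref{th:dich} depends on the particular model that we construct. Recognizing the minimal models of a tolerant database can be hard.

\begin{proposition}\label{prop:test}
There is a fixed rule set, all of whose places are tolerant, for which deciding whether a given model is minimal is coNP-complete over finite universes.
\end{proposition}

\begin{proof}
A smaller model is a certificate of non-minimality that can be checked in polynomial time. For hardness, take the extension $E_{\mathcal T}$ and the rules
\[
\begin{array}{c}
Q(x)\leftarrow\neg\bT P(x),\qquad P(x)\leftarrow Z\wedge D(x),\qquad Q(x)\leftarrow Z\wedge D(x),\\[2pt]
Z\leftarrow C(x,y,z)\wedge P(x)\wedge P(y)\wedge P(z),\qquad
Z\leftarrow C(x,y,z)\wedge Q(x)\wedge Q(y)\wedge Q(z).
\end{array}
\]
Let $M$ extend $E_{\mathcal T}$ by giving $\vt$ to $Z$ and to all $P(a)$ and $Q(a)$. This is a model. A model $M'\subsetneq M$ must omit $Z$, and then $\{a\mid M'(P(a))=\vt\}$ is a splitting. Conversely, given a splitting $Y$, extend $E_{\mathcal T}$ by making $P$ true on $Y$ and $Q$ true outside $Y$. This is a model strictly contained in $M$. So $M$ is minimal exactly when no splitting exists.
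\end{proof}

\section{Related Work}\label{sec:rel}

We compare our results with work on $(i)$ logic and databases, $(ii)$ inconsistent databases, and $(iii)$ the complexity of minimal models.

\smallskip\noindent\textbf{Logic and Databases.}
Logic programs over bilattices were introduced by Fitting \cite{Fitting91}. Our notions of database, model and immediate consequence are those of Laurent and Spyratos \cite{LS21}, with the restriction on connectors removed. In \cite{LS23}, the same authors identify the least fixed point of a monotonic operator with the unique minimal model for the knowledge ordering. Uniqueness cannot be kept once tests are allowed: the single rule $Q\leftarrow\bN P$ has both $\{\langle Q,\vt\rangle\}$ and $\{\langle P,\vt\rangle\}$ as $k$-minimal fixed points. This is why we ask for an invariant choice.

The first phase of Definition~\ref{def:sem} is a variant of the well-founded construction \cite{VG93,VRS91}. Evaluating a rule at all points of an interval is the idea behind the ultimate approximations of Denecker, Marek and Truszczy\'nski \cite{DMT04}. Evaluation by levels comes from stratified programs \cite{ABW88}, and Proposition~\ref{prop:strat} is a four-valued counterpart of the minimality results known in these settings. What we add is the completion of the final interval to a single four-valued model, together with the exact condition on the language under which this model is minimal.

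\smallskip\noindent\textbf{Inconsistent Databases.}
Paraconsistent well-founded semantics have been studied by Sakama \cite{Sakama92} and by de Amo and Pais \cite{AP07}. Kettmann, Strass, Heyninck and Spaans \cite{KSHS26} recently gave a general treatment of programs with strong and default negation by approximation fixpoint theory. Their well-founded semantics is a pair of bounds on a paraconsistent interpretation, and their connectives other than negation are monotone. Here the bodies have arbitrary truth tables and the result is one model in the sense of \cite{LS21}.

The language 4QL of Ma{\l}uszy\'nski and Sza{\l}as \cite{MS10} is based on a different four-valued logic. It has tests on truth values and polynomial data complexity, but requires the tests to be stratified. The work closest to our second phase is the language 4SP of Sza{\l}as \cite{Szalas19}. It permits recursion through a default negation that maps the inconsistent value to itself. A model is generated in polynomial time from a chosen set of hypotheses, and refuted hypotheses are corrected to the inconsistent value. The idea of using inconsistency to keep unstratified recursion tractable is thus present in \cite{Szalas19}, for that particular negation. Theorem~\ref{th:dich} classifies all rule bodies, for the notion of model of \cite{LS21}.

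\smallskip\noindent\textbf{Complexity of Minimal Models.}
For Boolean formulas, testing minimality of a model is coNP-complete \cite{Cadoli92}, and Kirousis and Kolaitis \cite{KK03} proved a dichotomy for this problem. Alviano and Faber \cite{AF13} showed that convexity of generalized atoms is the complexity boundary for answer set programs under the FLP semantics. As in Lemma~\ref{lem:hard}, a single offending atom suffices there for hardness. These results are two-valued. Our boundary is specific to the four-valued setting, where set inclusion leaves $\vt$, $\vf$ and $\vb$ incomparable. In particular, the tractable side of Theorem~\ref{th:dich} includes rule sets for which testing minimality is coNP-complete.

\section{Conclusion}\label{sec:concl}

The minimal model theorem of Laurent and Spyratos extends to rules with arbitrary connectors, provided that the recursive places are tolerant. The extended semantics agrees with theirs on basic databases, includes the well-founded semantics as a special case, and has polynomial data complexity over finite universes. Among the languages obtained by adding formats to the basic rules, tolerance is also necessary for invariant minimal models to exist. Unless $\mathrm{P}=\mathrm{NP}$, it is necessary for finding minimal models in polynomial time as well.

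The dichotomy concerns languages. An individual rule set with a non-tolerant recursive place may still behave well, for instance when the offending rule can never apply, and sufficient conditions for such rule sets deserve study. It would also be useful to extend the safety criterion of \cite{LS21} to tolerant rules, and to maintain $M_\Delta$ incrementally under the updates defined there.

\end{document}
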